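# A Lindeberg-Type Criterion for Exact Calibration of Multiple Tests under an Unknown Copula

Claude

*Autonomous unpublished manuscript*

**Abstract**

A multiple test that is calibrated with an estimated copula generally keeps its level only approximately. We investigate when this error can be removed at no asymptotic cost. Consider a fixed number of marginal tests with known null distributions. Suppose that they are computed from an i.i.d. sample by symmetric statistics which are insensitive to a vanishing fraction of the observations. Under a Lindeberg-type condition on the marginal $p$-values, we construct a randomized test of the global hypothesis whose size equals $\alpha$ for every copula and every sample size. It agrees with the min-$p$ test based on the true copula with probability tending to one, uniformly over all copulae. If the same marginal test is used in all $m\ge2$ coordinates, the condition is also necessary for such tests to exist at every level. Under the same condition, we obtain a multiple test that controls the family-wise error rate strongly in finite samples and asymptotically reproduces the oracle step-down test under contiguous alternatives. No joint limit law and no asymptotic linearity are assumed. Sample means with finite variance satisfy the condition, whereas sample maxima do not.

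*Keywords:* Bernstein copula, closed test, family-wise error rate, Hoeffding decomposition, martingale, noise stability, similar test

## 1 Introduction

Multiple tests are often assembled from marginal tests whose null distributions are known, while their dependence is not. The Bonferroni correction controls the family-wise error rate (FWER) under every copula, but it can waste much of the level. An oracle who knows the copula can exhaust the level; see [5]. Stange et al. [20] imitated this oracle with a parametric copula estimator, and Neumann et al. [13] did so with the Bernstein copulae of [18]. The guarantee in [13] is asymptotic and concerns a fixed copula $C$. It also requires the copula of the test statistics to have the form $h\circ C$, and uniformity of the margins forces $h$ to be the identity. This leaves open the question behind the approach: for which marginal tests can one have both the guarantee of Bonferroni and the decisions of the oracle?

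Permutation methods are exact under a joint invariance, which marginal hypotheses do not imply, and bootstrap methods are valid asymptotically; cf. [21] and [17]. Rank-transformed subsampling [7] exploits known marginal null laws, as we do. Its guarantees are asymptotic and presuppose that the law of the aggregated statistic stabilizes. Averages of marginal test martingales are valid under arbitrary dependence (see, e.g., [6]), but fixed averages do not adapt to it. For the mean of a bounded variable, finite-sample validity and asymptotic efficiency have been reconciled in [16] and, by betting, in [11]. The structure of exact tests under moment constraints is treated in [8] and [23], and the existence of exact $p$-values for composite hypotheses in [22]. We borrow two ideas from this literature. The first is to follow the conditional rejection probability of a test as the data arrive [12], [9]. The second is to replicate a payoff by fair bets [19]. In our problem the conditional rejection probability depends on the unknown copula, and there need not be a limit model from which to compute it.

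We answer the question, with exact size as the guarantee, for a fixed number of symmetric marginal tests that satisfy an Anscombe-type stability condition. Section 2 shows that, under an additional Lindeberg-type condition, their joint acceptance indicator can be approximated by one martingale that serves all copulae simultaneously. Section 3 turns this martingale into a test of exact size that is uniformly equivalent to the oracle. It also proves that the Lindeberg-type condition is necessary for a common marginal test, even within the class of Bernstein copulae, and derives strong FWER control. Section 4 shows that the two prototypical examples of [13], means and maxima, lie on opposite sides of the criterion. Section 5 discusses the scope of the results, and Section 6 contains auxiliary lemmas.

## 2 Martingale approximation under arbitrary copulae

Fix $m\ge1$. Let $\lambda$ be Lebesgue measure on $[0,1]$, let $\mathcal C$ be the set of all $m$-variate copulae, regarded as probability measures, and let $\Pi=\lambda^{\otimes m}$. Under $\mathbb P_C$, the *rows* $\mathbf U_i=(U_{i,1},\dots,U_{i,m})$, $1\le i\le n$, are i.i.d. with law $C$. We write $\mathcal F_i=\sigma(\mathbf U_1,\dots,\mathbf U_i)$, and $\|\cdot\|_C$ is the norm of $L^2(\mathbb P_C)$. Since $C$ may be singular, all functions are taken to be Borel and defined everywhere.

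Each *column* $(U_{1,j},\dots,U_{n,j})$ has law $\lambda^{\otimes n}$, whatever $C$ is. For a function $f$ of one column, $\|f\|_q$ is its norm in $L^q(\lambda^{\otimes n})$. The operator $E_i$ integrates out the $i$-th variable, and we put $D_i=I-E_i$ and $M_i=E_{i+1}\cdots E_n$. The Hoeffding components of $f$ and the noise operator are given by
$$f_S=\prod_{i\in S}D_i\prod_{i\notin S}E_i\,f,\qquad f^{=k}=\sum_{|S|=k}f_S,\qquad N_zf=\prod_{i=1}^n(E_i+zD_i)f=\sum_kz^kf^{=k}.$$
We also write $f^{\le k}=\sum_{l\le k}f^{=l}$.

**Definition 2.1.** For a sequence of symmetric functions $f_n:[0,1]^n\to[0,1]$, we consider the conditions
$$\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}\big\|f_n-M_{\lfloor(1-\varepsilon)n\rfloor}f_n\big\|_2=0,\tag{A}$$
$$\lim_{n\to\infty}\Big\|\max_{1\le i\le n}|M_if_n-M_{i-1}f_n|\Big\|_2=0.\tag{L}$$

Condition (A) says that a small fraction of the sample hardly matters. It is related to Anscombe's condition [1] and amounts to noise stability in the sense of [2]. Condition (L) is of Lindeberg type: no single observation appreciably changes the forecast of $f_n$. Neither condition involves the copula.

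**Theorem 2.2 (Martingale approximation).** *Let $(f_{j,n})_n$ satisfy (A) and (L) for $1\le j\le m$, and put $\Xi_n=\prod_jf_{j,n}(U_{1,j},\dots,U_{n,j})$. For every $\gamma>0$ there is an $\varepsilon_0>0$ with the following property. If $0<\varepsilon\le\varepsilon_0$, $b=\lceil2\varepsilon n\rceil$ and $n$ is large enough, then there exist*

- *a statistic $\hat\theta$ computed from the first $b$ rows, and*
- *functions $h_{i,j}:[0,1]\to[-\gamma,\gamma]$, for $b<i\le n$ and $1\le j\le m$, computed from the first $i-1$ rows and satisfying $\int h_{i,j}\,d\lambda=0$,*

*none of which depends on $C$, such that*
$$\sup_{C\in\mathcal C}\|\hat\theta-\mathbb E_C\Xi_n\|_C\le\gamma,\qquad\sup_{C\in\mathcal C}\Big\|\Xi_n-\hat\theta-\sum_{i>b}\sum_{j=1}^mh_{i,j}(U_{i,j})\Big\|_C\le\gamma.\tag{1}$$

*Proof.* We suppress the index $n$.

*Step 1: Reduction to bounded degree.* Let $\delta\in(0,1)$. Functions bounded by one in absolute value satisfy $\|\cdot\|_{8m}^{8m}\le\|\cdot\|_2^2$. By (A), symmetry and Lemma 6.2(a), there are therefore $\rho\in(0,1)$ and $\varepsilon_0<1/2$ such that, for $\varepsilon\le\varepsilon_0$ and large $n$, both $N_\rho f_j$ and $E_1\cdots E_bf_j$ lie within $\delta$ of $f_j$ in $L^{8m}$. With $k$ and $c_0,\dots,c_k$ from Lemma 6.1(b), put
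$$g_j=E_1\cdots E_b\sum_{l=0}^kc_lf_j^{=l},\qquad G=\prod_{j=1}^mg_j(U_{1,j},\dots,U_{n,j}).$$
Then $\|g_j\|_{8m}\le2$ and $\|f_j-g_j\|_{8m}\le3\delta$. Hölder's inequality gives $\|\Xi-G\|_C\le3m2^{m-1}\delta$, and we choose $\delta$ so that this is at most $\gamma/2$.

The function $G$ depends only on the rows $i>b$, and it is a sum of bounded functions of at most $mk$ rows each. From now on $k$ and $\varepsilon$ are fixed, and all limits as $n\to\infty$ are uniform in $C$.

*Step 2: The non-additive part of each row is small.* For a function $v$ of one row, let $\pi v=\int v\,d\Pi$, and let $\pi_jv$ be obtained by integrating all coordinates except the $j$-th against $\lambda$. Put
$$A_j=\pi_j-\pi,\qquad R=I-\pi-\sum_{j=1}^mA_j.$$
The operator $R$ annihilates every function of a single coordinate. We write $A_{i,j}$ and $R_i$ when these operators act on row $i$. With $d_{i,j}=D_ig_j$ and $a_{i,j}=E_ig_j$, we have
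$$A_{i,j}G=d_{i,j}\prod_{l\ne j}a_{i,l},\qquad R_iG=\sum_{S\subseteq\{1,\dots,m\},\,|S|\ge2}\ \prod_{j\in S}d_{i,j}\prod_{j\notin S}a_{i,j}.$$

Let $\Gamma=1+\sum_j\{|g_j|+(\sum_id_{i,j}^2)^{1/2}\}$ and $\Lambda=\sum_{i,j}d_{i,j}^4$. Then $|a_{i,j}|\le\Gamma$, $|d_{i,j}|\le\Gamma$ and $\Lambda\le\Gamma^4$. Hence both $\sum_i(R_iG)^2$ and $\sum_{i,j}(A_{i,j}G)^4$ are at most
$$4^m\Gamma^{4m-4}\Lambda\le4^m\Gamma^{4m-2}\Lambda^{1/2}.$$
Each summand of $\Gamma$ and of $\Lambda$ involves only one column. Thus $\mathbb E_C\Gamma^{8m}=O(1)$ by Lemma 6.1(d), and $\mathbb E_C\Lambda\to0$ by Lemma 6.2(b). The Cauchy–Schwarz inequality yields
$$\sup_C\mathbb E_C\sum_i(R_iG)^2\to0,\qquad\sup_C\mathbb E_C\sum_{i,j}(A_{i,j}G)^4\to0.\tag{2}$$

*Step 3: Evaluating the non-additive part on other data.* For $i>b$ introduce $\mathbf U_i'\sim C$ and $B_i\sim\text{Bernoulli}(\varepsilon)$, independent of each other and of the sample. Let $Z_i=(\mathbf U_i,\mathbf U_i',B_i)$. For $s\in[0,1]$, define an operator from functions of one row to functions of $Z=(\mathbf U,\mathbf U',B)$ by
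$$(Q_sv)(Z)=v(\mathbf U)+s\big\{\varepsilon^{-1}B\,Rv(\mathbf U')-Rv(\mathbf U)\big\}.\tag{3}$$
Let $V_s$ result from applying $Q_s$ to every row $i>b$ of $G$, so that $V_0=G$. Let $Q_s^{(-i)}$ apply $Q_s$ to all these rows except row $i$. Then $\partial_sV_s=\sum_i\Delta_i$, where
$$\Delta_i=\varepsilon^{-1}B_i\,\big(Q_s^{(-i)}R_iG\big)(\mathbf U_i')-\big(Q_s^{(-i)}R_iG\big)(\mathbf U_i)$$
and only the argument in row $i$ is displayed.

The integral of $\Delta_i$ over $Z_i$ vanishes. Its Hoeffding decomposition in the independent variables $Z_l$ therefore involves only sets $S$ with $i\in S$ and $|S|\le mk$. Each such set receives contributions from at most $mk$ of the $\Delta_i$. Consequently,
$$\mathbb E_C\Big(\sum_i\Delta_i\Big)^2\le mk\sum_i\mathbb E_C\Delta_i^2\le\frac{4mk}{\varepsilon}\sum_i\mathbb E_C\big(Q_s^{(-i)}R_iG\big)^2.$$
By (2) and Lemma 6.3, the right-hand side tends to zero uniformly in $s$. Integration over $s$ gives
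$$\sup_C\|V_1-G\|_C\to0.\tag{4}$$

*Step 4: The martingale.* We have $Q_1v=\bar Qv+\sum_jA_jv(\mathbf U)$, where $\bar Qv=\pi v+\varepsilon^{-1}B\,Rv(\mathbf U')$. Under every copula, $\bar Qv$ is the conditional expectation of $Q_1v$ given $(\mathbf U',B)$. Telescoping gives
$$V_1=\tilde\theta+\sum_{i>b}\sum_j\tilde h_{i,j}(U_{i,j}).$$
Here $\tilde\theta$ results from applying $\bar Q$ to all rows of $G$. The term $\tilde h_{i,j}(U_{i,j})$ results from applying $Q_1$ to the rows before $i$, $A_j$ to row $i$, and $\bar Q$ to the rows after $i$. Thus the function $\tilde h_{i,j}$ has integral zero and is determined by the auxiliary variables and the rows before $i$.

The difference $\tilde\theta-\mathbb E_CG$ is the conditional expectation of $V_1-G$ given the auxiliary variables. By (4), it tends to zero in $L^2$. Likewise, $\tilde h_{i,j}(U_{i,j})$ is a conditional expectation of $Q_1^{(-i)}A_{i,j}G$. Hence (2) and Lemma 6.3 give $\sum_{i,j}\mathbb E_C\tilde h_{i,j}(U_{i,j})^4\to0$.

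Let $h_{i,j}$ be $\tilde h_{i,j}\mathbb 1\{|\tilde h_{i,j}|\le\gamma/2\}$ minus its integral. For fixed $j$, orthogonality of martingale differences yields
$$\mathbb E_C\Big(\sum_i(\tilde h_{i,j}-h_{i,j})(U_{i,j})\Big)^2\le\frac4{\gamma^2}\sum_i\mathbb E_C\tilde h_{i,j}(U_{i,j})^4\to0.$$
So $\tilde\theta$ and the $h_{i,j}$ satisfy (1) with $\gamma/2+o(1)$ on the right-hand sides.

*Step 5: Removing the auxiliary variables.* The row $\mathbf U_i'$ enters only if $B_i=1$. On the event $\{\sum_iB_i\le b\}$, use $\mathbf U_1,\mathbf U_2,\dots$ in turn for the rows that enter. This does not change their joint law with the rows $i>b$. On the complement, whose probability tends to zero, set $\tilde\theta$ and all $h_{i,j}$ equal to zero; both errors are then at most one. Finally, average $\tilde\theta$ and the $h_{i,j}$ over $(B_i)$. This preserves their required properties and, by Jensen's inequality, does not increase the errors. □

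## 3 Exact calibration of multivariate multiple test procedures

Let $\mathbf X_1,\dots,\mathbf X_n$ be i.i.d. in $\mathbb R^m$ with marginal distribution functions $F_1,\dots,F_m$. For given continuous distribution functions $F_j^*$, we test $H_j:F_j=F_j^*$. We also consider the one-sided hypotheses $H_j^{\le}:F_j\ge F_j^*$. Put $U_{i,j}=F_j^*(X_{i,j})$. The global hypothesis $\bigcap_jH_j$ then leads to the model $(\mathbb P_C:C\in\mathcal C)$ of Section 2.

**Assumption 3.1.**

(a) The $p$-value $p_{j,n}\in[0,1]$ for $H_j$ is a symmetric function of $(U_{1,j},\dots,U_{n,j})$ and satisfies (A).

(b) The $p$-values are at least asymptotically uniform, i.e.,
$$\omega_n:=\max_j\sup_{c\in[0,1]}|\lambda^{\otimes n}(p_{j,n}\le c)-c|\to0.$$

Let $\psi_c=\mathbb 1\{\min_jp_{j,n}\le c\}$ and $\mathrm{FWER}_C(c)=\mathbb E_C\psi_c$. The *oracle test* at level $\alpha\in(0,1)$ is
$$\varphi^C=\psi_{\alpha_{loc}(C)},\qquad\alpha_{loc}(C)=\inf\{c:\mathrm{FWER}_C(c)\ge\alpha\}.$$
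For $c<c'$, the union bound gives
$$\mathbb E_C|\psi_{c'}-\psi_c|=\mathrm{FWER}_C(c')-\mathrm{FWER}_C(c)\le m(c'-c+2\omega_n).\tag{5}$$
It also gives $\alpha\le\mathbb E_C\varphi^C\le\alpha+2m\omega_n$ and $\alpha_{loc}(C)\ge\alpha/m-\omega_n$.

We look for randomized tests $\varphi_n$, i.e., statistics with values in $[0,1]$, such that
$$\mathbb E_C\varphi_n=\alpha\quad\text{for all }n\text{ and all }C\in\mathcal C,\tag{E}$$
$$\lim_{n\to\infty}\sup_{C\in\mathcal C}\mathbb E_C|\varphi_n-\varphi^C|=0.\tag{O}$$
The next two theorems are our main result.

**Theorem 3.2 (Exact adaptation).** *Let Assumption 3.1 hold, and let every $(p_{j,n})_n$ satisfy (L).*

*a) For every $\alpha\in(0,1)$ there are tests satisfying (E) and (O).*

*b) If every $p_{j,n}$ is nonincreasing in each argument, these tests can be chosen to have, in addition, level $\alpha$ on all of $\bigcap_jH_j^\le$ for every $n$.*

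*Proof.* a) Fix an integer $K\ge2$ and put $\gamma=K^{-3}$. Below, $n$ is large given $K$, and the constants in $O(\cdot)$ depend only on $m$.

By Lemma 6.2(d), Theorem 2.2 applies to $1-\psi_c=\prod_j\mathbb 1\{p_{j,n}>c\}$. We apply it with a common $b$ to the grid points $c\in\{1/K,2/K,\dots,1\}$. Passing to complements, we obtain $\hat\theta_c$ and $h_{i,j}^c$ which satisfy (1) with $\psi_c$ in place of $\Xi_n$.

Let $\hat c$ be the smallest grid point that minimizes $|\hat\theta_c-\alpha|$. Put $e=\max_c|\hat\theta_c-\mathrm{FWER}_C(c)|$, so that $\mathbb E_Ce\le K^{-2}$. By (5), some grid point satisfies $|\mathrm{FWER}_C(c)-\alpha|\le2m/K$. Therefore
$$|\hat\theta_{\hat c}-\alpha|\le2m/K+e,\qquad|\mathrm{FWER}_C(\hat c)-\alpha|\le2m/K+2e.\tag{6}$$
Let $c_-$ and $c_+$ be the smallest and largest grid points with $|\mathrm{FWER}_C(c)-\alpha|\le(2m+2)/K$. With probability at least $1-1/K$ we have $e\le1/K$, and then $\psi_{c_-}\le\psi_{\hat c}\le\psi_{c_+}$. Since the tests $\psi_c$ are nested,
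$$\mathbb E_C|\psi_{\hat c}-\varphi^C|\le\frac1K+\sum_\pm\big|\mathrm{FWER}_C(c_\pm)-\mathbb E_C\varphi^C\big|=O(1/K).\tag{7}$$

Define
$$W_i=\alpha+\sum_{l=b+1}^i\sum_jh_{l,j}^{\hat c}(U_{l,j}),\qquad b\le i\le n.$$
Since $\hat c$ is $\mathcal F_b$-measurable, this is a martingale under every copula. Its increments are bounded by $m\gamma$. Summing (1) over the grid and using (6), we get $\mathbb E_C|W_n-\psi_{\hat c}|=O(1/K)$.

Let $\tau$ be the first $i\ge b$ with $W_i\notin[m\gamma,1-m\gamma]$, or $\tau=n$ if there is none. Then $\varphi:=W_\tau$ takes values in $[0,1]$, and optional stopping gives $\mathbb E_C\varphi=\alpha$ for all $C$.

It remains to bound the cost of stopping. On $\{W_\tau<m\gamma\}$ we have
$$\mathbb E_C\big[|\psi_{\hat c}-W_\tau|\,\big|\,\mathcal F_\tau\big]\le\mathbb E_C[\psi_{\hat c}\mid\mathcal F_\tau]+W_\tau=\mathbb E_C[\psi_{\hat c}-W_n\mid\mathcal F_\tau]+2W_\tau.$$
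On $\{W_\tau>1-m\gamma\}$ the same argument applies to $1-\psi_{\hat c}$ and $1-W$. Otherwise $\tau=n$. Thus
$$\mathbb E_C|\varphi-\psi_{\hat c}|\le\mathbb E_C|W_n-\psi_{\hat c}|+2m\gamma.$$
Together with (7), this gives $\sup_C\mathbb E_C|\varphi-\varphi^C|=O(1/K)$ for $n\ge n_K$, where $n_K$ does not depend on $C$. Let $K=K(n)\to\infty$ so slowly that $n\ge n_{K(n)}$, and put $\varphi_n\equiv\alpha$ for the finitely many remaining $n$.

b) Replace each row, independently with probability $\gamma$, by a fresh draw from $\Pi$. We apply the construction to the new sample $\tilde{\mathbf U}$, whose copula is $\tilde C=(1-\gamma)C+\gamma\Pi$.

Fix a grid point $c$. Let $\xi_i$ be the increments of the martingale $\mathbb E_{\tilde C}[\psi_c\mid\mathcal F_i]$, computed by integrating out the later rows. Since $\psi_c$ is nondecreasing in every entry, $A_{i,j}\xi_i$ is a nondecreasing function of the entry $(i,j)$. Bessel's inequality in $L^2(\Pi)$, the bound $\tilde C\ge\gamma\Pi$, orthogonality of martingale differences and (1) give
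$$\sum_{i>b}\sum_j\mathbb E_{\tilde C}\int(A_{i,j}\xi_i-h^c_{i,j})^2d\lambda\le\frac1\gamma\sum_{i>b}\Big\|\xi_i-\sum_jh^c_{i,j}(\tilde U_{i,j})\Big\|_{\tilde C}^2\le\gamma.$$

Replace $h_{i,j}^c$ by its $L^2(\lambda)$-projection onto the nondecreasing functions. This projection is the slope of the greatest convex minorant of the primitive, so it again has integral zero and values in $[-\gamma,\gamma]$. It is at least as close to $h^c_{i,j}$ as $A_{i,j}\xi_i$ is. Hence the second error in (1) increases by at most $(m\gamma)^{1/2}$.

The argument for a) now gives a test of exact size within $O(K^{-1/2})$ of $\varphi^{\tilde C}(\tilde{\mathbf U})$ in $L^1$. Under $\bigcap_jH_j^\le$, each $\tilde U_{i,j}$ is stochastically at most uniform. Then $W$ is a supermartingale, and the test has level $\alpha$.

Finally,
$$\mathbb E\big(p_{j,n}(\tilde{\mathbf U})-p_{j,n}(\mathbf U)\big)^2=2\sum_l\{1-(1-\gamma)^l\}\|p_{j,n}^{=l}\|_2^2.$$
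By Lemma 6.2(a), the upper limit of this expression in $n$ tends to zero as $K\to\infty$. Lemma 6.4 therefore allows us to replace $\varphi^{\tilde C}(\tilde{\mathbf U})$ by $\varphi^C(\mathbf U)$. Average the test over the auxiliary randomness, and let $K\to\infty$ slowly as before. □

For the converse, let $C_0$ be the law of $(X,Y,\dots,Y)$, where $X$ is uniform, and $Y$ equals $X$ with probability $1/2$ and is an independent uniform variable otherwise. Recall that the Bernstein copula of degree $d$ associated with $C$ arises from $\mathbf U\sim C$ as follows: each coordinate $u$ is replaced, independently, by a $\text{Beta}(l,d+1-l)$ variable with $l=\max(1,\lceil du\rceil)$.

**Theorem 3.3 (Lindeberg-type criterion).** *Let Assumption 3.1 hold, let $m\ge2$, and suppose that the same function $p_n$ is applied to every column. Then the following statements are equivalent.*

*(i) The sequence $(p_n)$ satisfies (L).*

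*(ii) For every $\alpha\in(0,1)$ there are tests satisfying (E) and (O).*

*(iii) Statement (ii) holds with $\mathcal C$ replaced by the set of Bernstein copulae of all degrees.*

*(iv) For every $\alpha\in(0,1)$ there are tests satisfying (E) and $\mathbb E_{C_0}|\varphi_n-\varphi^{C_0}|\to0$.*

*Proof.* Theorem 3.2 shows that (i) implies (ii), and (ii) clearly implies (iii) and (iv).

Assume (iii), and apply the beta perturbation to all entries of the sample. It preserves the law of each column and moves the entries by $o_P(1)$ as $d\to\infty$. Continuous functions are dense in $L^1(\lambda^{\otimes n})$, so we can choose $d=d_n$ with $\mathbb E|p_n(\tilde{\mathbf U})-p_n(\mathbf U)|\le1/n$. Apply the tests from (iii) to $\tilde{\mathbf U}$ and average over the perturbation. The resulting tests satisfy (E), and they satisfy (O) by Lemma 6.4. Thus (ii) holds.

Now assume (iv). Restricting attention to samples whose last $m-1$ columns coincide, we may take $m=2$. Averaging over permutations of the rows, we may take the tests to be symmetric.

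Fix $c\in(0,1)$ and put $f=\mathbb 1\{p_n>c\}$. By parts (b) and (d) of Lemma 6.2, it suffices to prove
$$\sum_i\|D_if^{=k}\|_4^4\to0\qquad\text{for every }k\ge1.\tag{8}$$
Let $\Xi=1-\psi_c$ be the product of the values of $f$ on the two columns. Its mean under $C_0$ is $\int fN_{1/2}f$, which lies between $(\int f)^2$ and $\int f$. Hence every subsequence has a further subsequence along which $\mathrm{FWER}_{C_0}(c)$ converges to some $\alpha\in(0,1)$. It is enough to prove (8) along the latter. Take the tests from (iv) for this $\alpha$ and put $\chi=1-\varphi_n$. Since $\psi_c$ and $\varphi^{C_0}$ are nested and have the same limiting size, $\|\Xi-\chi\|_{C_0}\to0$.

For bounded $h:[0,1]\to\mathbb R$, define
$$Jh(x,y)=\begin{cases}h(x),&x=y,\\ \int h\,d\lambda-h(x)-h(y),&x\ne y.\end{cases}$$
With $R$ as in Section 2, direct integration gives
$$\int v\,Jh\,dC_0=\frac12\int_0^1Rv(x,x)\,h(x)\,dx,\qquad\int(Jh)^2dC_0\le\frac32\int h^2d\lambda.\tag{9}$$
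Since $R$ annihilates functions of one coordinate, $(1+tJh)\,C_0$ is a copula for small $|t|$. By (E), the mean of $\chi$ under this copula is a constant polynomial in $t$. Comparing coefficients and using symmetry, we find $\mathbb E_{C_0}[\chi\prod_{i\in S}Jh(\mathbf U_i)]=0$ for all $S\ne\emptyset$. Polarization allows a different $h$ in each row. By (9), linearity and density,
$$\mathbb E_{C_0}\big[\chi\,J^{\otimes S}w\big]=0\qquad\text{for all }S\ne\emptyset\text{ and }w\in L^2(\lambda^{\otimes S}).\tag{10}$$

We compute the same expectation for $\Xi$. If $v(x,y)=v_1(x)v_2(y)$, then $Rv=(v_1-\int v_1)(v_2-\int v_2)$. Thus $\prod_{i\in S}R_i\,\Xi$ is the product of the values of $\sum_{S'\supseteq S}f_{S'}$ on the two columns. Integrating the rows outside $S$ against $C_0$ and using (9), we obtain
$$\mathbb E_{C_0}\big[\Xi\,J^{\otimes S}w\big]=2^{-|S|}\int w\,w_S\,d\lambda^{\otimes S},\qquad w_S=\sum_{S'\supseteq S}2^{-|S'\setminus S|}\,\mathbb E[f_{S'}^2\mid U_S].\tag{11}$$
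Here $U_S$ denotes the entries of one column that are indexed by $S$.

Fix $l\ge1$ and put $\Theta=\sum_{|S|=l}J^{\otimes S}w_S$. The summands are orthogonal, because every $Jh$ has mean zero. By (9)–(11),
$$2^{-l}\sum_{|S|=l}\|w_S\|_2^2=\mathbb E_{C_0}[(\Xi-\chi)\Theta]\le\|\Xi-\chi\|_{C_0}\Big\{(3/2)^l\sum_{|S|=l}\|w_S\|_2^2\Big\}^{1/2}.$$
Hence $\sum_{|S|=l}\|w_S\|_2^2\le6^l\|\Xi-\chi\|_{C_0}^2\to0$.

Now apply Lemma 6.1(c) to $D_if$. The components $f_{S'}$ and $f_{S''}$ are conditionally independent given $U_{S'\cap S''}$, and all terms of $w_S$ are nonnegative. Therefore
$$\begin{aligned}\sum_i\|D_if^{=k}\|_4^4&\le\kappa_k\sum_{|S'|=|S''|=k}|S'\cap S''|\;\mathbb E[f_{S'}^2f_{S''}^2]\\&\le\kappa_kk\sum_{1\le|S|\le k}\mathbb E\Big(\sum_{S'\supseteq S,\,|S'|=k}\mathbb E[f_{S'}^2\mid U_S]\Big)^2\\&\le\kappa_kk4^k\sum_{1\le|S|\le k}\|w_S\|_2^2\to0.\end{aligned}$$
This proves (8), and hence (i). □

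We turn to strong control. For $\emptyset\ne I\subseteq\{1,\dots,m\}$, let $\varphi_I^C$ be the oracle test computed from the columns in $I$. The closure [10] of these tests rejects $H_j$ if $\varphi_I^C=1$ for all $I\ni j$. This is the step-down min-$p$ test based on $C$, which we call the *oracle step-down test*.

To compare power, consider sequences of data distributions for which there are a set $I_0\subseteq\{1,\dots,m\}$ and copulae $C_n$ such that

(P1) the joint law of the columns in $I_0$ is contiguous to their law under $\mathbb P_{C_n}$;

(P2) $p_{j,n}\to0$ in probability for all $j\notin I_0$.

Thus $I_0$ may contain both true and locally false hypotheses.

**Theorem 3.4 (Strong FWER control).** *Let Assumption 3.1 hold, and let every $(p_{j,n})_n$ satisfy (L).*

*a) There are local significance levels $\hat c_I$, computed from the columns in $I$, such that the closure of the tests $\mathbb 1\{\min_{j\in I}p_{j,n}\le\hat c_I\}$ has FWER at most $\alpha$ for every $n$ and every distribution of $\mathbf X_1$. Under (P1) and (P2), it rejects the same hypotheses as the oracle step-down test for $C_n$ with probability tending to one.*

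*b) Let the $p$-values be nonincreasing in each argument, and let $\eta_n\downarrow0$. There is a randomized closed test of $H_1^\le,\dots,H_m^\le$ with FWER at most $\alpha$ for every $n$ and every distribution. It agrees with the oracle in the same sense whenever (P1) holds and $\mathbb P(p_{j,n}\le\eta_n)\to1$ for all $j\notin I_0$.*

*Proof.* a) Fix $I$ and $\eta\in(0,\alpha/4)$. Apply (7) to the columns in $I$ at level $\alpha-\eta$, with $K\to\infty$ slowly, and put $\hat c_I=\max\{\hat c,\alpha/(2m)\}$. For large $n$ the oracle threshold exceeds $\alpha/(2m)$, so taking the maximum does not increase the error in (7). Uniformly in $C$, the local test then has size at most $\alpha$ for large $n$, and it differs from $\varphi_I^C$ with probability at most $\eta+o(1)$. Let $\eta\to0$ slowly, and reject nothing for the finitely many remaining $n$.

A false rejection requires rejecting the intersection of all true hypotheses. The corresponding local test uses only columns with uniform margins, so this has probability at most $\alpha$.

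For $I\subseteq I_0$, contiguity shows that the local test agrees with $\varphi_I^{C_n}$ with probability tending to one. For all other $I$, both tests reject with probability tending to one by (P2).

b) Let $\varphi_{I,n}$ be the tests from Theorem 3.2 b) for the columns in $I$. Put $\beta_n=m(\eta_n+\omega_n)$, and let $\zeta$ be an independent uniform variable. If $\beta_n\ge\alpha$, reject nothing. Otherwise, reject the intersection indexed by $I$ if
$$\min_{j\in I}p_{j,n}\le\eta_n\qquad\text{or}\qquad\zeta<(1-\beta_n/\alpha)\varphi_{I,n}.$$
Under $\bigcap_{j\in I}H_j^\le$, the first event has probability at most $\beta_n$ by monotonicity, and the second at most $\alpha-\beta_n$. Since $\beta_n\to0$, the rest follows as in a). □

The next result takes the place of a postulated link between the copula of the data and that of the test statistics.

**Corollary 3.5 (Uniform estimation of the joint null law).** *Let Assumption 3.1 hold, and let every $(p_{j,n})_n$ satisfy (L). Then there are estimators $\hat S_n$, computed from the same sample, such that*
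$$\sup_{C\in\mathcal C}\mathbb E_C\sup_{\mathbf c\in[0,1]^m}\big|\hat S_n(\mathbf c)-\mathbb P_C(p_{1,n}>c_1,\dots,p_{m,n}>c_m)\big|\to0.$$

*Proof.* Use the statistic $\hat\theta$ of Theorem 2.2, with $\gamma=K^{-m-1}$, at each point of $\{1/K,\dots,1\}^m$. Round any other $\mathbf c$ up to this grid. The expected maximal error is at most $1/K+m(1/K+2\omega_n)$. Let $K\to\infty$ slowly. □

## 4 Application

In this section we check the criterion for the two kinds of test problems in [13, Example 3.3] and for some related statistics.

**Example 4.1.** Suppose that $p_n=\phi(T_n)+o_P(1)$, where $\phi:\mathbb R\to[0,1]$ is uniformly continuous. This holds for the usual $p$-value whenever $T_n$ has a continuous limiting null distribution.

(a) Let $T_n$ be symmetric, and let it change by at most $O(n^{-1/2})$ when one observation is changed. Then (A) and (L) hold by Lemma 6.2(c). This covers the Kolmogorov–Smirnov statistic and the square root of the Cramér–von Mises statistic. It also covers the standardized number of empty cells among $n$ equal cells, which depends on the data at scale $1/n$.

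(b) Let $T_n=n^{-1/2}\sum_is(U_i)$ with $\int s\,d\lambda=0$ and $\int s^2d\lambda=1$. Approximating $s$ in $L^2$ by bounded centered functions reduces this case to (a). The same argument applies to norms of finitely many such sums, and hence to likelihood ratio tests of point hypotheses in regular parametric models. For nondecreasing $s$, Theorem 3.4 b) covers the one-sided mean tests of [13, Example 3.3(a)] in location families with known marginal error laws. Neither a stable copula nor a least favorable configuration has to be assumed.

The end-point tests of [13, Example 3.3(b)] use $p_n=1-(\max_iU_i)^n$. Condition (A) holds, because the maximum lies among the last $\varepsilon n$ observations with probability about $\varepsilon$. The following result shows that (E) and (O) cannot both hold, so (L) fails. In fact, even asymptotic validity over all copulae is incompatible with matching the oracle.

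**Proposition 4.2.** *Let $m\ge2$, and use $p_n=1-(\max_iU_i)^n$ in every column. If $\mathbb E_{C_0}|\varphi_n-\varphi^{C_0}|\to0$, then*
$$\liminf_{n\to\infty}\sup_{C\in\mathcal C}\mathbb E_C\varphi_n\ge1-(1-\alpha)^{4/3}>\alpha.$$

*Proof.* As before, we may take $m=2$. The oracle rejects if some entry lies in $[1-a,1]$, where $(1-3a/2+a^2/2)^n=1-\alpha$. Thus $na\to-\frac23\log(1-\alpha)$.

Let $h$ be the indicator of $[1-a,1]$. Then $1-Jh\ge0$, so $C_n=(1-Jh)\,C_0$ is a copula. By (9), the likelihood ratio $d\mathbb P_{C_n}/d\mathbb P_{C_0}$ has second moment at most $(1+3a/2)^n=O(1)$. Hence $\mathbb E_{C_n}|\varphi_n-\varphi^{C_0}|\to0$. Since $C_n([1-a,1]^2)=O(a^2)$, we have
$$\mathbb E_{C_n}\varphi^{C_0}=1-\{1-2a+O(a^2)\}^n\to1-(1-\alpha)^{4/3}.\qquad\square$$

## 5 Discussion

For a common marginal test satisfying Assumption 3.1, a univariate condition decides whether exact size under all copulae is compatible with asymptotic oracle behavior. When (L) holds, the error made in learning the dependence affects only the agreement with the oracle and leaves the size unchanged. The martingale argument for (E) even remains valid if the copula changes from row to row depending on the past. When (L) fails, restricting the model to copulae with polynomial densities does not help.

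The results have several limits. The number of hypotheses is fixed, and the marginal null distributions must be known, at least on the boundary of a one-sided hypothesis. Exact size is obtained for intersection hypotheses, whereas the closed tests have FWER at most $\alpha$. The necessity statement concerns exact size; for conservative tests we have proved an obstruction only for maxima. We give no rate in (O), and the construction is not designed for efficient computation. It remains open what happens without (A).

## 6 Appendix

The estimates in the first lemma are essentially known; see [4], and [15] for the use of analyticity. We include a proof for completeness. The symbol $\kappa_k$ denotes constants depending only on $k$.

**Lemma 6.1.** *Let $q\ge2$. There is an $r=r(q)\in(0,1)$ such that the following holds for all $n$ and all bounded real $f$ on $[0,1]^n$.*

*(a) $\|f^{=k}\|_q\le r^{-k}\|f\|_q$.*

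*(b) For $\rho\in(0,1)$ and $\delta>0$, there are $k$ and real $c_0,\dots,c_k$, depending only on $q,\rho,\delta$, such that $\|N_\rho f-\sum_{l\le k}c_lf^{=l}\|_q\le\delta\|f\|_q$.*

*(c) $\|f^{=k}\|_4^4\le\kappa_k\,\mathbb E\big(\sum_{|S|=k}f_S^2\big)^2$.*

*(d) If $f=f^{\le k}$, then $\big\|(\sum_i(D_if)^2)^{1/2}\big\|_q\le\kappa_k\|f\|_q$.*

*Proof.* For complex $w\ne0$, the function $|1+w|^q-1-q\operatorname{Re}w$ is positive. It has exact order $|w|^2$ at zero and $|w|^q$ at infinity. Hence it lies between two positive multiples of $|w|^2+|w|^q$. So there is an $r\in(0,1)$ such that $\mathbb E|1+zw|^q\le\mathbb E|1+w|^q$ for all $|z|\le r$ and all centered complex random variables $w$.

By scaling and Fubini's theorem, $E_i+zD_i$ is a contraction on complex $L^q$ for $|z|\le r$; the case of mean zero is trivial. It is also a contraction for $z=1$. By convexity, it is one on the interior $\Omega$ of the convex hull of $\{|z|\le r\}\cup\{1\}$, and so is $N_z$.

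(a) Apply Cauchy's estimate to $z\mapsto N_zf$.

(b) Let $\phi$ map the unit disc conformally onto $\Omega$ with $\phi(0)=0$, and let $\phi(z_0)=\rho$. The $l$-th Taylor coefficient of $z\mapsto N_{\phi(z)}f$ is a fixed linear combination of $f^{=0},\dots,f^{=l}$. By Cauchy's estimate, its norm is at most $\|f\|_q$. Truncating the series at $z_0$ after the $k$-th term costs at most $|z_0|^{k+1}(1-|z_0|)^{-1}\|f\|_q$. Take $k$ large and pass to real parts.

(c) For signs $\sigma\in\{-1,1\}^n$, let $f_\sigma=\sum_{|S|=k}f_S\prod_{i\in S}\sigma_i$. With $r=r(4)$ we have $r^kf^{=k}=\prod_i(E_i+r\sigma_iD_i)f_\sigma$, so that $\|f^{=k}\|_4^4\le r^{-4k}\|f_\sigma\|_4^4$. Average over $\sigma$ and use Bonami's lemma [14, Chapter 9]. It states that a real polynomial $P$ of degree at most $k$ in independent uniform signs satisfies $\mathbb EP^4\le9^k(\mathbb EP^2)^2$.

(d) For $S\subseteq\{1,\dots,n\}$, the polynomial $t\mapsto\prod_{i\in S}(I-tD_i)f$ has degree at most $k$, and its norm is at most $\|f\|_q$ on $[0,1]$. Its derivative at zero is $-\sum_{i\in S}D_if$. This derivative is a fixed linear combination of the values at $k+1$ nodes. Hence $\|\sum_i\sigma_iD_if\|_q\le\kappa_k\|f\|_q$ for all signs $\sigma$. Average the $q$-th power over $\sigma$ and apply Jensen's inequality. □

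**Lemma 6.2.** *Let $f_n:[0,1]^n\to[0,1]$ be symmetric.*

*(a) Condition (A) holds if and only if $\lim_{k\to\infty}\limsup_n\|f_n-f_n^{\le k}\|_2=0$.*

*(b) Under (A), condition (L) holds if and only if $\sum_i\|D_if_n^{=k}\|_4^4\to0$ for every $k\ge1$.*

*(c) Each of (A) and (L) is preserved under convex combinations and under limits in the seminorm $\limsup_n\|\cdot\|_2$. Moreover, let $T_n$ be symmetric, and let $T_n'$ be its value after one observation is replaced by an independent copy. Let $\phi:\mathbb R\to[0,1]$ be Lipschitz. Then $\phi(T_n)$ satisfies (A) if $n\mathbb E(T_n-T_n')^2=O(1)$, and it satisfies (L) if $n\mathbb E(T_n-T_n')^4\to0$.*

*(d) Let $p_n$ satisfy Assumption 3.1. Then $\mathbb 1\{p_n>c\}$ satisfies (A) for every $c$. These indicators satisfy (L) for all $c\in(0,1)$ if and only if $p_n$ does.*

*Proof.* (a) By symmetry,
$$\|f_n-M_\nu f_n\|_2^2=\sum_k\Big\{1-\binom\nu k\Big/\binom nk\Big\}\|f_n^{=k}\|_2^2.$$
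For $\nu=\lfloor(1-\varepsilon)n\rfloor$, the ratio is at most $(1-\varepsilon)^k$ and converges to this value for fixed $k$. Both implications follow.

(b) For any $g$, we have $M_ig-M_{i-1}g=M_iD_ig$. The inequalities of Doob and Jensen give
$$\big\|\max_i|M_iD_ig|\big\|_2\le\min\Big\{4\|g\|_2,\ \Big(\sum_i\|D_ig\|_4^4\Big)^{1/4}\Big\}.\tag{12}$$
For sufficiency, apply the first bound to $f_n-f_n^{\le k}$ and the second to $f_n^{\le k}$.

Conversely, assume (L) and put $\xi_i=M_iD_if_n$, so that $|\xi_i|\le1$. Burkholder's inequality gives $\|\sum_i\xi_i^2\|_2=O(1)$. Hence
$$\sum_i\mathbb E\xi_i^4\le\big\|\max_i\xi_i^2\big\|_2\,\Big\|\sum_i\xi_i^2\Big\|_2\to0.$$
Let $e_l$ be the fourth moment of the conditional expectation of $D_1f_n$ given the first variable and $l$ others. Then $e_l=\mathbb E\xi_{l+1}^4$ by symmetry, and $e_l$ is nondecreasing in $l$. It follows that $ne_{\lfloor n/2\rfloor}\to0$.

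The function $4N_{1/4}D_1f_n$ is a mixture of such conditional expectations, with $l\sim\text{Bin}(n-1,1/4)$. Therefore
$$n\|4N_{1/4}D_1f_n\|_4^4\le ne_{\lfloor n/2\rfloor}+n\,\mathbb P(l>n/2)\to0.$$
The component of degree $k$ of this function is $4^{1-k}D_1f_n^{=k}$. Lemma 6.1(a) completes the argument.

(c) The closure properties follow from the triangle inequality and the first bound in (12). For $f=\phi(T_n)$ we have $\|D_if\|_q\le\operatorname{Lip}(\phi)\|T_n-T_n'\|_q$. Now (A) follows from part (a) and the identity $\sum_i\|D_if\|_2^2=\sum_kk\|f^{=k}\|_2^2$. Condition (L) follows from the second bound in (12).

(d) By asymptotic uniformity and part (a), the indicator is a limit, in the seminorm of part (c), of sequences $\phi(p_n^{\le k})$ with Lipschitz $\phi$. For $T_n=p_n^{\le k}$ we have $\|T_n-T_n'\|_q\le2\|D_1T_n\|_q$ and $n\|D_1T_n\|_2^2\le k$. If $p_n$ satisfies (L), then also $n\|D_1T_n\|_4^4\to0$ by part (b). So part (c) applies. Conversely, $p_n$ is within $1/K$ of $K^{-1}\sum_{l=1}^K\mathbb 1\{p_n>l/K\}$. □

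**Lemma 6.3.** *Let $q\ge1$. For $b<i\le n$, let $v_i$ be a finite sum of bounded functions, each depending on at most $\nu$ of the rows after $b$. With $Q_s$ from (3), and with row $i$ evaluated at $\mathbf U_i$,*
$$\sup_{C\in\mathcal C}\sup_{s\in[0,1]}\sum_i\mathbb E_C\big|Q_s^{(-i)}v_i\big|^q\le\kappa\sup_{C\in\mathcal C}\mathbb E_C\sum_i|v_i|^q,$$
*where $\kappa$ depends only on $m,\nu,\varepsilon$ and $q$.*

*Proof.* Let $\mathcal K_1,\dots,\mathcal K_L$, with $L=2m+3$, be the Markov kernels that send $v$ to
$$v(\mathbf U),\quad\pi v,\quad\pi_jv(\mathbf U),\quad Bv(\mathbf U')+(1-B)\pi v,\quad B\pi_jv(\mathbf U')+(1-B)\pi v,$$
where $1\le j\le m$. Each of them maps the law of $Z$ to a copula, and the first maps it to $C$. By (3), $Q_s=\sum_lw_l\mathcal K_l$ with $\sum_lw_l=1$ and $|w_l|\le m/\varepsilon$. Put
$$Q_{s,t}=\sum_l\{(1-t)/L+tw_l\}\,\mathcal K_l.$$

There is a $t_0=t_0(m,\varepsilon)>0$ such that all these weights are at least $1/(2L)$ for $0\le t\le t_0$. For such $t$, $Q_{s,t}$ is a Markov kernel which maps the law of $Z$ to a copula $C'\ge C/(2L)$. Jensen's inequality in the rows other than $i$, and the bound $C\le2LC'$ in row $i$, give
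$$\sum_i\mathbb E_C\big|Q_{s,t}^{(-i)}v_i\big|^q\le2L\,\mathbb E_{C'}\sum_i|v_i|^q.$$

Since $Q_{s,t}1=1$, the vector $(Q_{s,t}^{(-i)}v_i)_i$ is a polynomial in $t$ of degree at most $\nu$. Its value at $t=1$ is therefore a fixed linear combination of its values at $\nu+1$ nodes in $[0,t_0]$. Minkowski's inequality completes the proof. □

**Lemma 6.4.** *Let Assumption 3.1(b) hold and let $\eta>0$. Let $\mathbf U$ and $\tilde{\mathbf U}$ be coupled samples with laws $\mathbb P_C$ and $\mathbb P_{\tilde C}$, such that $\mathbb E|p_{j,n}(\tilde{\mathbf U})-p_{j,n}(\mathbf U)|\le\eta^2$ for all $j$. Then*
$$\mathbb E\big|\varphi^{\tilde C}(\tilde{\mathbf U})-\varphi^C(\mathbf U)\big|\le6m(\eta+\omega_n).$$

*Proof.* Let $c=\alpha_{loc}(\tilde C)$. If $\psi_c(\tilde{\mathbf U})\ne\psi_c(\mathbf U)$, then some $p_{j,n}(\mathbf U)$ lies within $\eta$ of $c$, or some $p$-value has moved by more than $\eta$. This has probability at most $m(3\eta+2\omega_n)$. Hence the sizes of the nested tests $\psi_c(\mathbf U)$ and $\varphi^C(\mathbf U)$ differ by at most $m(3\eta+4\omega_n)$. Adding the two bounds proves the claim. □
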